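# Distributed Kernel Principal Component Analysis with Low-Precision Landmarks

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed kernel PCA represents its answer by about $k/\epsilon$ data points, or landmarks, and sends each of them exactly to every server. We ask how many of those bits are needed. For $s$ servers holding points with $d$ coordinates of $b$ bits each, and a polynomial kernel of degree $q\ge2$, we show that a $(1+\epsilon)$-approximate rank-$k$ subspace costs

$$\Theta\left(sdk\Big(b+\frac{\log\min\{q,\log(1/\epsilon)\}}{\epsilon}\Big)\right)\ \text{bits}$$

once $d\ge \mathrm{poly}(k/\epsilon)$. The previous bound was of order $sdkb/\epsilon$. Only $O(k)$ landmarks need to be exact. The others need a constant number of bits per coordinate at any fixed degree, and $O(\log\log(1/\epsilon))$ bits however large the degree is. The same $\log\log(1/\epsilon)$ law holds for the Gaussian kernel. The lower bound allows any representation of the output.

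## 1 Introduction

A principal component in a kernel feature space cannot be sent coordinate by coordinate. Balcan, Liang, Song, Woodruff and Xie (2016) overcame this by sampling $\tilde O(k/\epsilon)$ points whose features span a good subspace, and sending those points instead. The leading term of their communication, about $sdk/\epsilon$ words, is the cost of copying the sample to every server.

The sample is itself a noisy summary of the data, so copying it exactly looks wasteful. There are, however, three reasons to expect that it cannot be rounded coarsely.

- The guarantee is relative to an optimal error that may be tiny or zero.
- The map $x\mapsto x^{\otimes q}$ magnifies perturbations more as $q$ grows.
- An unbiased rounding of a point is a biased rounding of its feature.

We show that none of these forces high precision on more than $O(k)$ landmarks, and we determine the total cost up to a constant factor.

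### 1.1 Overview of Main Results

There are $s\ge2$ servers, each with a private channel to a center. Together they hold a set $A$ of at most $n$ points of $\mathbb Z^d$, with coordinates of absolute value at most $2^b$. The kernel is either $\langle x,y\rangle^q$ with $q\ge2$, or $\exp(-\|x-y\|^2/2\sigma^2)$ with $\sigma\ge2^{-b}$. Its feature map is $\phi$.

Random coins are public, local computation is free, and we count all bits sent. Throughout, $k\le n$, $\epsilon\le1/4$, and $b\ge C\log(nsdq/\epsilon)$ for a large constant $C$, with $q$ omitted for the Gaussian kernel. All hidden constants are absolute.

**Definition 1** Let $\mathrm{cost}(W)=\|\phi(A)-\Pi_W\phi(A)\|_F^2$, where $\Pi_W$ projects onto $W$. Let OPT be the minimum cost over $\dim W\le k$. A protocol solves distributed kernel PCA if, with probability at least $0.9$, every server outputs a subspace of dimension at most $k$ and cost at most $(1+\epsilon)\mathrm{OPT}$.

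Using unsquared norms, as Balcan et al. do, changes $\epsilon$ by a constant factor. With logarithms in base two, put

$$\beta=\log\min\{q,\log(1/\epsilon)\}\quad\text{(polynomial)},\qquad \beta=\log\log(1/\epsilon)\quad\text{(Gaussian)}.$$

**Theorem 2** Algorithm 1 solves distributed kernel PCA with

$$O\big(sdk(b+\beta/\epsilon)+sk^3b/\epsilon^6\big)$$

bits. Its output lies in the span of the features of $O(k)$ exact data points and $O(k/\epsilon)$ rounded ones. If $q\le200\ln(1/\epsilon)$, the last term can be replaced by $sk^2b/\epsilon^3$.

**Theorem 3** Let $\epsilon$ be below an absolute constant and let $d,n\ge k/\epsilon$. In the Gaussian case let $2^{b/4}\le\sigma\le2^{3b/4}$. Every protocol for distributed kernel PCA uses $\Omega(sdk(b+\beta/\epsilon))$ bits.

**Corollary 4** Under the hypotheses of Theorem 3, if $d\ge k^2/\epsilon^6$, the communication complexity is $\Theta(sdk(b+\beta/\epsilon))$ bits.

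The saving over exact landmarks is a factor of order $\min\{b/\beta,1/\epsilon\}$. When $\epsilon\ge\beta/b$, kernel PCA costs $O(sdk)$ words, as linear PCA does.

These results concern communication only. For large degrees and for the Gaussian kernel, the center performs an exhaustive search, and we claim no bound on running time.

### 1.2 Overview of Main Techniques

Measure distance in units of the kernel's length scale, which is an angle of $1/\sqrt q$ for the polynomial kernel. We first send $O(k)$ exact *anchors* that give a constant-factor approximation. After that, a landmark's feature may carry zero-mean noise as large as its residual from the anchors. We obtain such an unbiased feature by locating the landmark to within one unit, or within its distance from the anchors' span if that is smaller, and then sending a random number of further bits.

Locating a landmark from scratch still takes about $\log q$ bits per coordinate. But kernel values at distance $R$ are at most $e^{-R^2/2}$, so groups of landmarks separated by more than a multiple of $\sqrt{\log(1/\epsilon)}$ barely interact. A rank-$k$ solution needs only $k$ noninteracting groups. We discard the others and encode each surviving landmark relative to the span of its predecessors, at $O(\log\log(1/\epsilon))$ bits per coordinate.

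Bounding the interactions pair by pair would introduce a dependence on $k$. We avoid it by separating groups according to the number of tensor factors lying outside a subspace.

The lower bound uses $k$ clusters of exactly the critical radius. Each is just cohesive enough to produce a principal component, and that component reveals fine information about most of its points.

### 1.3 Related Work

The closest work is Balcan et al. (2016), whose final version uses $\tilde O(sdk/\epsilon+sk^2/\epsilon^3)$ words on dense data and treats the Gaussian kernel with an extra additive error. We keep their outline of a coarse sample, an adaptive sample, and a solution within the span. Musco and Musco (2017) obtain relative error for every kernel from $\tilde O(k/\epsilon)$ exact landmarks.

For linear PCA, Boutsidis, Woodruff and Zhong (2016) achieve the optimal leading term of $O(sdk)$ words. Their lower bound with a factor $1/\epsilon$ concerns column subset selection, where actual columns must be output.

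Encoding a sample at reduced precision relative to a coarse solution is an idea of Cohen-Addad, Woodruff and Zhou (2023) for clustering. Wang, Woodruff, Xie and Zhou (2026) give reduced-precision encodings for linear low rank approximation. Indyk and Wagner (2017) encode points relative to previously decoded ones. Zhang, May, Dao and Ré (2019) quantize random features rather than landmarks. We know of no earlier result determining the precision that kernel landmarks need.

We also borrow stochastic rounding with variable-length codes (Alistarh et al., 2017), debiasing by a randomly truncated telescoping sum (Rhee and Glynn, 2015), and the equivalence of noise with a ridge penalty (Bishop, 1995).

## 2 Review of Techniques

### 2.1 Notations

For the polynomial kernel, discard zero points, define the *position* of $x$ to be $\sqrt q\,x/\|x\|$, and let $\hat\phi(z)=(z/\|z\|)^{\otimes q}$. For the Gaussian kernel, the position is $x/\sigma$ and

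$$\hat\phi(z)=e^{-\|z\|^2/2}\bigoplus_{j\ge0}z^{\otimes j}/\sqrt{j!}.$$

In both cases the feature of a point is a positive multiple of the unit vector $\hat\phi$ at its position. We identify points with positions unless we refer to their integer form. For a position $y$ and any $z$ with $\|y-z\|\le1$,

$$\|\hat\phi(y)-\hat\phi(z)\|^2\le2\|y-z\|^2. \tag{1}$$

In the polynomial case this follows from $2-2\cos^q\theta\le2q\sin^2\theta$ for the acute angle $\theta$ between $y$ and $z$. In the Gaussian case it follows from $1-e^{-t}\le t$.

### 2.2 Coresets and Column Selection

**Fact 1** (Cohen et al., 2015, Theorem 15) For any matrix $M$, rank $k$ and $0<\eta\le1/2$, there are a matrix $M'$ of $O(k/\eta^2)$ reweighted columns of $M$ and a number $c\ge0$ such that

$$\mathrm{cost}_{M'}(W)+c=(1\pm\eta)\,\mathrm{cost}_M(W)\qquad\text{whenever }\dim W\le k.$$

We call $M'$ an $\eta$-coreset of rank $k$. A union of coresets is a coreset of the union.

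At the price of a constant factor in $\eta$, the weights on squared norms can be rounded up to the form $\eta(1+\eta)^j$ with integer $j\ge0$. Taking $W=0$ bounds each weight by a constant times the ratio of the total squared norm to the smallest squared column norm. In our uses this ratio is $2^{O(qb)}$, or $2^{O(b)}$ for the Gaussian kernel. A weight therefore takes $O(b)$ bits.

**Fact 2** (Guruswami and Sinop, 2012) Every matrix has a set of at most $2k$ columns whose span has cost at most twice that of the best $k$-dimensional subspace.

### 2.3 Counting Tensor Factors

For a subspace $V$ of the input space, let $N_V$ act on tensors as the sum, over tensor factors, of the projection of that factor onto $V^\perp$. This is the usual number operator of $V^\perp$. We denote its spectral subspaces by $\{N_V=0\}$, $\{N_V>\tau\}$, and so on. If $V\subseteq V'$, then $N_V$ and $N_{V'}$ commute and $N_{V'}\preceq N_V$.

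Expanding $z$ along $V$ and $V^\perp$ in each factor gives the following.

**Fact 3** The squared norms of the components of $\hat\phi(z)$ in the eigenspaces of $N_V$ form the law of a random variable $N$. This law is $\mathrm{Binomial}(q,\mathrm{dist}(z,V)^2/\|z\|^2)$ for the polynomial kernel and $\mathrm{Poisson}(\mathrm{dist}(z,V)^2)$ for the Gaussian kernel. For a position $z$, the mean is $\mathrm{dist}(z,V)^2$ in both cases.

For either law with mean $\mu$, and any $\tau\ge\max\{2\mu,8\}$, Chernoff bounds give

$$\Pr[N=0]\le e^{-\mu},\qquad \Pr[N\le\mu/2]\le e^{-\mu/8},\qquad \Pr[N>\tau]\le\min\{1,\mu\}e^{-\tau/6}. \tag{2}$$

For the last bound when $\mu\le1$, use $\Pr[N\ge\tau]\le(e\mu/\tau)^\tau$.

## 3 Algorithm

Each server first replaces its data by an $\epsilon$-coreset of rank $k$. By Fact 1 it suffices to solve the resulting instance within a factor $1+O(\epsilon)$ and then rescale $\epsilon$. From now on, $\Phi$ is the weighted feature matrix of these $O(sk/\epsilon^2)$ points, and cost and OPT refer to $\Phi$.

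Given a set $P$ of $O(k)$ anchors, let $U=\mathrm{span}(P)\subseteq\mathbb R^d$ and $H_0=\mathrm{span}\,\phi(P)$. Let $\Pi_0$ project onto $H_0$, and put $\Psi=(I-\Pi_0)\Phi$ and $\Omega=\|\Psi\|_F^2$. For a point $x$ define

$$h(x)=\mathrm{dist}(x,U),\qquad \nu(x)=\min\{1,h(x)\},\qquad (I-\Pi_0)\hat\phi(x)=r(x)\psi_x,$$

where $r(x)\ge0$ and $\|\psi_x\|=1$. Since $H_0\subseteq\{N_U=0\}$, (2) gives

$$r(x)^2\ge1-e^{-h(x)^2}\ge\nu(x)^2/2. \tag{3}$$

The *signature* of a point consists of its squared norm and its inner products with the anchors, all in integer form. It has $O(kb)$ bits. It determines exactly $h(x)$, $r(x)$, $\Pi_0\hat\phi(x)$, and the projection of $x$ onto $U$. This exactness lets us handle arbitrarily small OPT.

Two quantities guide the choice of landmarks. For a list $Z$ of points, let $B_Z$ have columns $\psi_y$, $y\in Z$. The quality of $Z$ is

$$F(Z)=\min\Big\{\|\Pi_0\Phi-X_0\|_F^2+\|\Psi-B_ZX_1\|_F^2+9\|X_1\|_F^2\ :\ \mathrm{rank}\begin{bmatrix}X_0\\X_1\end{bmatrix}\le k\Big\}, \tag{4}$$

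where $X_0$ has columns in $H_0$. The penalty will pay for rounding noise. The difficulty of describing $y$ after $Z$ is

$$\delta(y\mid Z)^2=\min_{u\in U,\ c\in\mathbb R^Z}\Big\|y-u-\sum_{z\in Z}c_zz\Big\|^2+\sum_{z\in Z}\nu(z)^2c_z^2. \tag{5}$$

For an ordered list, $Z_{<y}$ denotes the predecessors of $y$. Set $m=\lceil k/\epsilon\rceil$ and $T=200\ln(1/\epsilon)$. Repeated samples count as distinct landmarks. If the residual is zero at a sampling step, the protocol skips to step 5.

**Algorithm 1** Distributed Kernel PCA

1. Each server sends a $1/2$-coreset of rank $2k$. The center applies Fact 2 to their union and broadcasts the selected points $P_1$.
2. From the weights and signatures of all points with respect to $P_1$, the center draws $k$ points independently, proportionally to weighted squared residual. These are broadcast exactly and, with $P_1$, form $P$.
3. From the signatures with respect to $P$, the center draws a list $Y$ of $m$ points independently, with probabilities $\|\Psi_x\|^2/\Omega$. These points stay at their servers.
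4. The center chooses an ordered sublist $Z$ by Algorithm 2. Its members are broadcast in order, the *seeds* exactly and the rest by Algorithm 3.
5. Let $S$ be the span of the features of all broadcast points. The parties find a solution in $S$ as in Section 4.5.

**Algorithm 2** Planning

1. For each point with $r(x)>0$, its server sends the signs of $O((m/\epsilon)^2\log(2n))$ public Gaussian linear functionals of $\psi_x$. For each $y\in Y$ it sends the product of the integer form of $y$ with a public random sign matrix $G$ having $O(m)$ rows.
2. The center forms the estimates $\tilde F$ and $\tilde\delta$ of Section 4.3. In an ordered list $Z$, it calls $y$ a seed if $\tilde\delta(y\mid Z_{<y})^2>4T$.
3. Among ordered sublists of $Y$ with at most $2k$ seeds, it chooses one minimizing $\tilde F$.

**Algorithm 3** Sending a Landmark $y$

1. Send the signature of $y$. If $h(y)=0$, this determines $y$, so stop.
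2. Take a public orthonormal basis of $U^\perp$ whose first vectors, at most $m$ of them, span the projections of the earlier landmarks' points $z_0$. For a landmark sent exactly, $z_0$ is the landmark itself.
3. In this basis, round each coordinate of $y$ randomly and without bias to an adjacent multiple of $\nu(y)/\sqrt d$. Send each resulting integer $a$ with a prefix code of length $O(\log(2+|a|))$. With the known projection onto $U$, this defines $z_0$.
4. Draw $L\ge0$ with $\Pr[L\ge\ell]=2^{-\ell}$. For $\ell=1,\dots,L$, send one bisection bit per coordinate, defining $z_\ell$ with $\|z_\ell-y\|\le2^{-\ell}\nu(y)$. All of $z_0,\dots,z_L$ count as broadcast points.

## 4 Analysis

### 4.1 Anchors and Adaptive Sampling

**Lemma 5** With probability at least $0.98$,

$$\Omega=O(\mathrm{OPT}),\qquad \|\Psi\Psi^\top\|_F=O(\mathrm{OPT}/\sqrt k),\qquad F(Y)\le(1+O(\epsilon))\mathrm{OPT}.$$

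**Proof** Let $\Psi_1$ be the residual after $P_1$, and let $\Omega_1=\|\Psi_1\|_F^2$. Facts 1 and 2 give $\Omega\le\Omega_1\le6\,\mathrm{OPT}$.

Let $u_1,\dots,u_k$ be the normalized columns of $\Psi_1$ drawn in step 2, and put $E=(\Omega_1/k)\sum_iu_iu_i^\top$. Then $\mathbb E\,E=\Psi_1\Psi_1^\top$ and $\mathbb E\|\Psi_1\Psi_1^\top-E\|_F^2\le\Omega_1^2/k$. Each $u_i$ lies in $H_0$, so

$$\Psi\Psi^\top=(I-\Pi_0)(\Psi_1\Psi_1^\top-E)(I-\Pi_0).$$

Markov's inequality gives the second claim.

The third is the argument of Deshpande et al. (2006), with the penalty added. Let $V$ hold the top $k$ right singular vectors of $\Phi$, with rows $V_x$, and let $p_x=\|\Psi_x\|^2/\Omega$. Let $M$ have the row $\|\Psi_y\|V_y/(mp_y)$ for each $y\in Y$. The choice $X_0=\Pi_0\Phi VV^\top$, $X_1=MV^\top$ gives

$$F(Y)\le\mathrm{OPT}+\|\Psi V-B_YM\|_F^2+9\|M\|_F^2.$$

The matrix $B_YM$ is a sum of independent terms with total mean $\Psi V$. Hence

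$$\mathbb E\|\Psi V-B_YM\|_F^2\le\mathbb E\|M\|_F^2=\sum_{x:p_x>0}\frac{\|\Psi_x\|^2\|V_x\|^2}{mp_x}\le\frac{k\Omega}m.$$

Apply Markov's inequality to $F(Y)-\mathrm{OPT}\ge0$. ∎

We condition on these conclusions in the rest of the section.

### 4.2 Pruning Distant Landmarks

The next lemma removes the dependence on degree and bandwidth.

**Lemma 6** There is an ordered sublist $Z$ of $Y$ with $F(Z)\le(1+O(\epsilon))\mathrm{OPT}$ in which all but at most $2k$ members satisfy $\delta(y\mid Z_{<y})^2\le T$.

**Proof** *Lifting.* Enlarge the input space by a new orthonormal direction $e_y$ for each $y\in Y$, and put $y'=y+\nu(y)e_y$. By (5), for $y\notin Z$,

$$\delta(y\mid Z)=\mathrm{dist}\big(y,\ U+\mathrm{span}\{z':z\in Z\}\big).$$

Expanding tensor powers gives $a_y\hat\phi(y')=\hat\phi(y)+w_y$ for some $1\le a_y\le2$, where every term of $w_y$ contains a factor $e_y$. The $w_y$ are orthogonal to each other and to all features from $\mathbb R^d$. By (3),

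$$\|w_y\|^2\le e^{\nu(y)^2}-1\le4r(y)^2.$$

Enlarge the feature space as well, by new orthonormal vectors $f_y$, and define

$$\chi_y=a_y\hat\phi(y')+\rho_yf_y,\qquad \rho_y^2=9r(y)^2-\|w_y\|^2\ge5r(y)^2.$$

Then $(I-\Pi_0)\chi_y/r(y)$ equals $\psi_y$ plus a vector of norm $3$. These added vectors are orthogonal to one another and to the data.

Let $S(Z)=H_0+\mathrm{span}\{\chi_y:y\in Z\}$. Write $\mathrm{err}(M,S)$ for the Frobenius distance from $M$ to the matrices of rank at most $k$ with columns in $S$. Comparison with (4) shows that

$$F(Z)=\mathrm{err}(\Phi,S(Z))^2.$$

The function err is $1$-Lipschitz in $M$. It also equals $\min_Q\|M-\Pi_SMQ\|_F$ over orthogonal projections $Q$ of rank at most $k$, so

$$|\mathrm{err}(M,S)-\mathrm{err}(M,\tilde S)|\le\|(\Pi_S-\Pi_{\tilde S})M\|_F. \tag{6}$$

*Blocks.* Given $Z\subseteq Y$, order it greedily, starting with an empty block $Z_0$. If some remaining landmark has $\delta^2\le T$ relative to all those already placed, append it to the current block. Otherwise open a new block with any remaining landmark.

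This produces blocks $Z_0,\dots,Z_J$, and only the first members of $Z_1,\dots,Z_J$ have $\delta^2>T$. Let $V_j$ be the span of $U$ and the lifted points of $Z_0,\dots,Z_j$. By construction,

$$\mathrm{dist}(y,V_{j-1})^2>T\qquad(y\in Z_j,\ j\ge1). \tag{7}$$

We claim that some union $Z^*$ of $Z_0$ and at most $k$ other blocks satisfies

$$\sqrt{F(Z^*)}\le\sqrt{F(Z)}+O(\epsilon^2)\sqrt{\mathrm{OPT}}. \tag{8}$$

The claim implies the lemma. Start from $Z=Y$. While $J>2k$, replace $Z$ by $Z^*$ and form the blocks afresh. Each round deletes more than $k$ landmarks, so there are at most $m/k=O(1/\epsilon)$ rounds.

To prove the claim, define

$$\mathcal L_0=\{N_{V_0}=0\}\oplus\mathrm{span}\{f_y:y\in Z_0\},$$

$$\mathcal L_j=\{N_{V_j}=0,\ N_{V_{j-1}}>T/3\}\oplus\mathrm{span}\{f_y:y\in Z_j\}\qquad(j\ge1).$$

These spaces are mutually orthogonal, because $N_{V_i}=0$ implies $N_{V_{j-1}}=0$ for $i<j$.

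*Each landmark nearly lies in its own space.* Let $y\in Z_j$ with $j\ge1$. The vector $\hat\phi(y')$ lies in $\{N_{V_j}=0\}$. By Fact 3 and (7), the mean of $N_{V_{j-1}}$ in it exceeds $2T/3$. Here we use $e_y\perp V_{j-1}$ and, in the polynomial case, $\|y'\|^2\le q+1\le3q/2$.

By (2), the projection $\tilde\chi_y$ of $\chi_y$ onto $\mathcal L_j$ satisfies $\|\chi_y-\tilde\chi_y\|\le2e^{-T/24}$. Also $r(y)^2\ge1/2$, by (3) and (7). For $y\in Z_0$, put $\tilde\chi_y=\chi_y\in\mathcal L_0$.

For any $Z'\subseteq Z$, define $\tilde S(Z')$ using $\tilde\chi_y$ in place of $\chi_y$, and let $\Delta=\Pi_{S(Z')}-\Pi_{\tilde S(Z')}$. Consider the two matrices with columns $(I-\Pi_0)\chi_y/r(y)$ and $(I-\Pi_0)\tilde\chi_y/r(y)$, $y\in Z'$. Both have smallest singular value at least $1$, because of the coordinates $f_y$. They differ by $O(\sqrt m\,e^{-T/24})$ in Frobenius norm.

For projections of equal rank, $\|\Pi-\Pi'\|_F=\sqrt2\|(I-\Pi')\Pi\|_F$. It follows that $\|\Delta\|_F=O(\sqrt m\,e^{-T/24})$. Since $\Delta$ vanishes on $H_0$ and $\|\Delta\|_2\le1$, Lemma 5 gives

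$$\|\Delta\Phi\|_F^2=\mathrm{tr}(\Delta^2\Psi\Psi^\top)\le\|\Delta\|_F\|\Psi\Psi^\top\|_F=O(\epsilon^{-1/2}e^{-T/24})\mathrm{OPT}=O(\epsilon^4)\mathrm{OPT}. \tag{9}$$

*Each data point is nearly orthogonal to all but one space.* Let $j(x)$ be the first $j$ with $\mathrm{dist}(x,V_j)^2\le T/6$, or $J$ if there is none. Write $j=j(x)$, and note that $\hat\phi(x)$ is orthogonal to every $f_y$.

If $j\ge1$, the tensor parts of the spaces $\mathcal L_i$ with $i<j$ lie in $\{N_{V_{j-1}}=0\}$. By (2), they capture squared norm at most $e^{-T/6}$ of $\hat\phi(x)$. In this case $\nu(x)=1$.

If $j<J$, the tensor parts of the spaces $\mathcal L_i$ with $i>j$ lie in $\{N_{V_j}>T/3\}$. They capture at most $\nu(x)^2e^{-T/18}$, by (2) and $\mathrm{dist}(x,V_j)\le h(x)$.

Obtain $\tilde\Phi$ by removing from each column $\Phi_x$ its projection onto $\bigoplus_{i\ne j(x)}\mathcal L_i$. By (3),

$$\|\Phi-\tilde\Phi\|_F^2\le4e^{-T/18}\Omega=O(\epsilon^4)\mathrm{OPT}. \tag{10}$$

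*Choosing the blocks.* The space $\tilde S(Z)$ is an orthogonal sum of one subspace of each $\mathcal L_j$. Each column of $\Pi_{\tilde S(Z)}\tilde\Phi$ lies in a single summand. Its top $k$ left singular vectors can therefore be chosen within at most $k$ summands.

Let $Z^*$ consist of the corresponding blocks and $Z_0$. Then $\mathrm{err}(\tilde\Phi,\tilde S(Z^*))=\mathrm{err}(\tilde\Phi,\tilde S(Z))$. Applying (6), (9) and (10) to both $Z$ and $Z^*$ proves (8). ∎

### 4.3 Planning Without the Points

**Lemma 7** With probability at least $0.98$, Algorithm 2 returns $Z$ with $F(Z)\le(1+O(\epsilon))\mathrm{OPT}$ in which every non-seed has $\delta(y\mid Z_{<y})^2\le16T$. It uses $O(sk^3b/\epsilon^6)$ bits.

**Proof** A Gaussian functional gives different signs to two unit vectors with probability equal to their angle divided by $\pi$ (Charikar, 2002). By Hoeffding's inequality, with probability $0.99$ the center learns every $\langle\psi_x,\psi_y\rangle$ to within $\epsilon/m$.

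Expand the middle term of (4) as

$$\Omega-2\langle B_Z^\top\Psi,X_1\rangle+\langle X_1,B_Z^\top B_ZX_1\rangle,$$

and define $\tilde F$ by substituting the estimated inner products. Everything else in (4) is known from weights and signatures. The objective changes by at most $2\epsilon\sqrt\Omega\|X_1\|_F+\epsilon\|X_1\|_F^2$.

Both objectives are thus at least $8\|X_1\|_F^2-2\sqrt\Omega\|X_1\|_F$. Taking $X_1=0$ shows that both minima are at most $\mathrm{OPT}+\Omega$. Both minimizers therefore have $\|X_1\|_F^2=O(\mathrm{OPT})$, and so $|F(Z)-\tilde F(Z)|=O(\epsilon)\mathrm{OPT}$ for every $Z$.

With probability $0.99$, the suitably scaled $G$ preserves all norms in $\mathrm{span}(P\cup Y)$ within a factor of two. This is the standard subspace embedding property (Woodruff, 2014). Define $\tilde\delta$ by applying the scaled $G$ inside the norm in (5), so that $\delta/2\le\tilde\delta\le2\delta$.

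The list of Lemma 6 is then a candidate in step 3, and the non-seeds of every candidate have $\delta^2\le16T$. The signs dominate the communication: $O(k^2b/\epsilon^4)$ bits for each of $O(sk/\epsilon^2)$ points. ∎

### 4.4 Rounding the Landmarks

**Lemma 8** Suppose $Z$ satisfies Lemma 7. Broadcasting it takes $O(s(dkb+md\beta+m^2b))$ bits and produces $O(m)$ points, both in expectation. With probability at least $0.99$, the space $S$ contains a subspace of dimension at most $k$ and cost $(1+O(\epsilon))\mathrm{OPT}$.

**Proof** *Length.* The seeds cost $O(dkb)$ bits per server. For a non-seed $y$, the signature and the at most $m$ leading coordinates cost $O(mb)$ bits.

The remaining coordinates have norm $D_y$, the distance from $y$ to the span of $U$ and the earlier points $z_0$. By concavity of the logarithm, they cost $O(d\log(2+D_y/\nu(y)))$ bits. Since $D_y\le h(y)$, this is $O(d\log(3+D_y))$.

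The rounding errors of successive landmarks are martingale differences, and the error of a landmark $z$ has norm at most $\nu(z)$. Using the minimizing coefficients of (5), which are fixed before any rounding, we get

$$\mathbb E D_y^2\le\delta(y\mid Z_{<y})^2\le16T.$$

In the polynomial case we also have $D_y^2\le q$. By Jensen's inequality, these coordinates cost $O(d\beta)$ bits in expectation. Bisection adds at most $d\,\mathbb EL=d$ bits.

*Accuracy.* Condition on all the points $z_0$. This fixes each landmark's whole bisection sequence and leaves the levels $L$ independent. For a landmark $y$ put

$$\xi_y=\hat\phi(z_0)+\sum_{\ell=1}^L2^\ell\big(\hat\phi(z_\ell)-\hat\phi(z_{\ell-1})\big)\in S,$$

or $\xi_y=\hat\phi(y)$ if $y$ was sent exactly. The expectation telescopes, so $\mathbb E\xi_y=\hat\phi(y)$. By (1) and the triangle inequality in $L^2$,

$$\big(\mathbb E\|\xi_y-\hat\phi(z_0)\|^2\big)^{1/2}\le\sum_{\ell\ge1}2^{\ell/2}\,O(2^{-\ell}\nu(y))=O(\nu(y)).$$

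By (3), the vectors $(I-\Pi_0)\xi_y/r(y)$ are thus independent, with means $\psi_y$ and variances $O(1)$. Let $\Xi$ have these columns, and let $X_0,X_1$ attain $F(Z)$. The matrix $X_0+\Xi X_1$ has rank at most $k$ and columns in $S$, and

$$\mathbb E\|\Phi-X_0-\Xi X_1\|_F^2\le F(Z)+O(\|X_1\|_F^2).$$

The first two terms of (4) sum to at least OPT, so $9\|X_1\|_F^2\le F(Z)-\mathrm{OPT}=O(\epsilon)\mathrm{OPT}$. Apply Markov's inequality to the excess over OPT. ∎

### 4.5 Computing the Subspace: Proof of Theorem 2

It remains to carry out step 5 with few bits. Fix a public orthonormal basis of $S\cap H_0^\perp$. For each point, its server sends the coordinates of $\psi_x$ in this basis, rounded toward zero with total Euclidean error at most $\epsilon$.

With the signatures, this gives the center a vector $\tilde a_x\in S$ within $\epsilon\|\Psi_x\|$ of $a_x=\Pi_S\Phi_x$, with the same component in $H_0$. For $W\subseteq S$,

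$$\mathrm{cost}(W)=\sum_x\big(\|\Phi_x\|^2-\|a_x\|^2\big)+\sum_x\|(I-\Pi_W)a_x\|^2.$$

Replacing $a_x$ by $\tilde a_x$ changes the first sum by at most $2\epsilon\Omega$, and the square root of the second by at most $\epsilon\sqrt\Omega$. For $\dim W\le k$, the cost changes by a factor $1\pm O(\epsilon)$.

The center pads each $\tilde a_x$ with its own orthogonal coordinate to restore the norm $\|\Phi_x\|$. The modified cost is exactly the cost on these padded vectors. The center takes an $\epsilon$-coreset of them and broadcasts its weights, signatures and rounded coordinates. Every server outputs the subspace of $S$ of dimension at most $k$ that is best for this coreset. This step uses $O(sk^2b/\epsilon^3)$ bits.

Abort if the length or number of points in Lemma 8 exceeds a large constant times its bound. By Markov's inequality, this has probability at most $0.01$. Lemmas 5, 7 and 8 then give the stated accuracy and communication with probability at least $0.9$.

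Finally, if $q\le T$, then $\delta^2\le q\le T$ always. We may skip Algorithm 2 and take $Z=Y$ with no seeds, which gives the smaller additive term. ∎

## 5 Lower Bound: Proof of Theorem 3

**Lemma 9** Suppose that, for some distribution on data sets, every fixed subspace is a valid output with probability at most $2^{-L}$, where $L\ge8$. Then every protocol uses $\Omega(sL)$ bits.

**Proof** Give all the data to server 1. Once the coins are fixed, any other server's output is a function of the transcript on its channel. There are fewer than $2^{L-2}$ transcripts of length at most $L-3$. With probability at least $0.9-1/4$, its transcript is therefore longer than $L-3$. Sum the expected lengths over the $s-1$ servers. ∎

### 5.1 The Cost of Precision

Take the $k$ integer points $(e_c,z_c)$, where $e_c$ is the $c$-th standard basis vector of $\mathbb R^k$ and the $z_c$ are independent and uniform in $\{0,\dots,2^b-1\}^{d-k}$. Then $\mathrm{OPT}=0$, and the only valid output is the span of the $k$ features.

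This span determines the data. For the Gaussian kernel, features of distinct points are linearly independent. For the polynomial kernel, contracting all but one tensor factor recovers the span of the points, and hence the $z_c$. Lemma 9 gives $\Omega(sdkb)$ bits.

### 5.2 The Cost of Accuracy

Let $t=\lfloor10^{-4}/\epsilon\rfloor\ge8$ and $\lambda=\frac12\min\{q,\ln t\}\ge1$, reading $q=\infty$ for the Gaussian kernel. Draw a uniformly random orthonormal frame $(v_{ci})_{c\le k,\,i\le t}$ in the last $d-k$ coordinates. The *ideal instance* has columns $\hat\phi(x_{ci})$, where

$$x_{ci}=Re_c+\sqrt\lambda\,v_{ci},\qquad R^2=q-\lambda\ \text{ (polynomial)},\qquad R^2=\ln(2k)\ \text{ (Gaussian)}.$$

**Lemma 10** Any fixed subspace of dimension at most $k$ is a $(1+2\epsilon)$-approximation for the ideal instance with probability $2^{-\Omega(dk\beta/\epsilon)}$.

**Proof** *The optimal subspace.* Let $(p_\ell)$ be the $\mathrm{Binomial}(q,\lambda/q)$ or $\mathrm{Poisson}(\lambda)$ law, and put $\gamma=p_0$. Then $1/t\le e^{-2\lambda}\le\gamma\le1/e$.

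With $V=\mathrm{span}(e_1,\dots,e_k)$, write $\hat\phi(x_{ci})=\mu_c+g_{ci}$, where $\mu_c$ is the component in $\{N_V=0\}$. The $\mu_c$ do not depend on the frame. Their Gram matrix $\Gamma$ has diagonal $\gamma$ and off-diagonal entries $0$ or $\gamma/(2k)$, so

$$\tfrac12\gamma I\preceq\Gamma\preceq\tfrac32\gamma I.$$

The $g_{ci}$ are orthogonal, with squared norm $1-\gamma$. The kernel matrix is therefore $(1-\gamma)I+\Gamma\otimes\mathbf 1\mathbf 1^\top$.

It follows that $\mathrm{OPT}=(1-\gamma)k(t-1)$, and that the gap after the $k$-th eigenvalue is at least $t\gamma/2$. The optimal subspace, with projection $\Pi$, is spanned by the columns of

$$M=[\,t\mu_c+g_c\,]_{c\le k},\qquad g_c=\sum_ig_{ci}.$$

*Instances with a common solution have close vectors $g_c$.* We may assume that the fixed subspace $W$ has dimension exactly $k$. The eigenvalue gap gives

$$\mathrm{cost}(W)-\mathrm{OPT}\ge\frac{t\gamma}4\|\Pi_W-\Pi\|_F^2.$$

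A $(1+2\epsilon)$-approximation thus has $\|\Pi_W-\Pi\|_F^2\le8\epsilon k/\gamma$. If $W$ also serves a second frame, marked by primes, then

$$\|(I-\Pi')\Pi\|_F^2=\tfrac12\|\Pi-\Pi'\|_F^2\le16\epsilon k/\gamma.$$

Since $t\gamma\ge1$, we have $\|M\|_2^2\le3t^2\gamma$. For the same reason, every unit vector in the range of $\Pi'$ has squared norm at least $1/3$ in $\mathrm{span}(\mu_1,\dots,\mu_k)$. The vector $g_c-g_c'$ is orthogonal to that span, so $I-\Pi'$ retains at least a third of its squared norm. Using $(I-\Pi')M'=0$, we get

$$\sum_c\|g_c-g_c'\|^2\le3\|(I-\Pi')M\|_F^2\le144\,\epsilon kt^2\le0.0144\,kt. \tag{11}$$

*Close vectors $g_c$ force close frames.* Within a cluster, the kernel between the points with directions $v$ and $v'$ is $\sum_\ell p_\ell\langle v,v'\rangle^\ell$. Hence

$$\|g_c-g_c'\|^2=2\sum_{\ell\ge1}p_\ell\Big(t-\sum_{i,j}\langle v_{ci},v_{cj}'\rangle^\ell\Big). \tag{12}$$

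Each bracket is nonnegative, being half of $\|\sum_iv_{ci}^{\otimes\ell}-\sum_j(v'_{cj})^{\otimes\ell}\|^2$. Let $\pi_{ci}$ be the norm of the projection of $v_{ci}$ onto $\mathrm{span}_j(v_{cj}')$. For $\ell\ge2$, the bracket is at least $\sum_i(1-\pi_{ci}^\ell)$.

Put $\ell_0=\max\{2,\lceil\lambda/2\rceil\}$, so that $\log\ell_0=\Omega(\beta)$. We have $\sum_{\ell\ge\ell_0}p_\ell\ge1/6$. For $\lambda\ge4$ this follows from (2). For $\lambda<4$ it follows by monotonicity from the case $\lambda=1$, where $p_2\ge1/(2e)$.

Call $(c,i)$ *matched* if $\pi_{ci}^2\ge1-1/\ell_0$. Each unmatched pair contributes at least $\frac13(1-e^{-1/2})>1/8$ to (12). By (11), at least $kt/2$ pairs are matched.

*Close frames are rare.* Fix a primed frame served by $W$. If there is none, we are done. Reveal the random frame one vector at a time. Each vector is uniform on the unit sphere of a subspace of dimension $D\ge d/2$. To be matched, it must have squared norm at most $1/\ell_0$ in the part of that subspace orthogonal to $\mathrm{span}_j(v'_{cj})$. This part has dimension $D'\ge D-t\ge D/1.1$.

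For $\theta<1$, a uniform unit vector has squared norm at most $\theta D'/D$ in a given $D'$-dimensional subspace with probability at most $\exp(\frac{D'}2(1-\theta+\ln\theta))$ (Dasgupta and Gupta, 2003). Taking $\theta=1.1/\ell_0\le0.55$ bounds each conditional matching probability by $\ell_0^{-\Omega(d)}$. The probability that half the pairs are matched is then at most

$$2^{kt}\,\ell_0^{-\Omega(dkt)}=2^{-\Omega(dk\beta/\epsilon)}.\qquad ∎$$

To obtain integer inputs, round $2^bx_{ci}/\sqrt q$ in the polynomial case and $\sigma x_{ci}$ in the Gaussian case. The coordinates are at most $2^b$ in absolute value. Up to a common scaling, each feature moves by at most $2q\sqrt d\,2^{-b}$ or $\sqrt d/\sigma$, respectively. Both are below $\epsilon/100$.

The square root of every cost therefore moves by at most $\epsilon\sqrt{kt}/100$, while $\mathrm{OPT}\ge kt/2$. A valid output for the rounded instance is thus a $(1+2\epsilon)$-approximation for the ideal one. Lemmas 9 and 10 give $\Omega(sdk\beta/\epsilon)$ bits. Together with Section 5.1, this proves Theorem 3. ∎

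## 6 Conclusion

In high dimension, the precision of the data and the accuracy of the answer contribute additively to the communication of kernel PCA. Full precision is needed for only $O(k)$ points. Accuracy requires about $k/\epsilon$ more, at a cost per coordinate that grows like $\log q$ until $q$ reaches $\log(1/\epsilon)$ and then stops growing. We leave open the sharp bit complexity in lower dimension, where the additive term of Theorem 2 matters, and a polynomial-time planning step.
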